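\documentclass[12pt]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\Prob}{\mathcal P}
\newcommand{\Tr}{\mathcal T}
\newcommand{\vv}{\mathbf v}
\newcommand{\one}[1]{\mathbf 1[#1]}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\Hel}{\mathrm{Hel}^2}
\newcommand{\Risk}{R_{\D}}
\newcommand{\LOO}{\mathrm{LOO}_{\D}}
\newcommand{\CMI}{\mathrm{CMI}_{\D}}
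\newcommand{\sCMI}{\mathrm{sCMI}_{\D}}
\newcommand{\Mem}{\mathrm{Mem}_{\D,\delta}}

\begin{document}

\title[Optimal Learning Can Require Memorization]
{Optimal Learning Can Require Memorization:\\ The Limits of Leave-One-Out Conditional Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Haghifam, Moran, Roy, and Dziugaite (2022) recovered optimal rates for realizable classification from the leave-one-out conditional mutual information (CMI) of an algorithm's \emph{losses}. We show that the information in the learned \emph{classifier} cannot do the same in general, whichever algorithm is used. We give an explicit partial concept class of VC dimension one, and a total multiclass version of it, that can be learned with risk $1/(n+1)$, and on which every algorithm with risk $O(1/n)$ memorizes $n^{\Omega(1)}$ training examples: a membership test with arbitrarily small false-positive rate identifies that many of them. Memorizing $O(\log n)$ examples is enough for risk $O(\log n/n)$. More generally, for problems of dimension $d$ and information budgets $d\log^2(n/d)\lesssim b\le n$, we prove that the worst-case optimal risk is of order $\frac dn\cdot\frac{\log(n/d)}{\log(b/d)}$. The answer is the same for samplewise CMI, standard CMI, and rescaled leave-one-out CMI. It follows that, for fixed $d$, the best bound based on the leave-one-out CMI of the classifier loses a factor $\Theta(\log n/\log\log n)$ in the worst case, and that sample compression schemes of size $n^{o(1)}$ cannot attain the optimal rate.
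\end{abstract}

\maketitle

\section{Introduction}

We consider realizable classification under 0--1 loss. Fix countable sets $\mathcal X$ of inputs and $\mathcal Y$ of labels, and let $\mathcal Z=\mathcal X\times\mathcal Y$. A classifier $h:\mathcal X\to\mathcal Y$ has loss $\ell(h,(x,y))=\one{h(x)\ne y}$. A \emph{problem} is a family $\Prob$ of finite subsets of $\mathcal Z$, closed under taking subsets, none of which gives two labels to one input. Every concept class, binary or multiclass, total or partial, defines a problem through the finite sets of examples consistent with its concepts. A sequence of examples is \emph{realizable} if its entries form a member of $\Prob$. A distribution $\D$ on $\mathcal Z$ is realizable if its i.i.d.\ samples are almost surely realizable. A possibly randomized algorithm $\A$ receives $S=(S_1,\dots,S_n)\sim\D^n$ and returns a classifier $W=\A(S)$. Its risk is $\Risk(\A)=\EE\,\ell(W,Z)$, where $Z\sim\D$ is a fresh example. It is \emph{interpolating} if it makes no mistakes on realizable training sets.

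We say that $\Prob$ has \emph{dimension at most $d$} if some deterministic rule $\B$, which ignores the order of its input, satisfies
\begin{equation}\label{eq:dim}
\sum_i \ell\big(\B(z_{-i}),z_i\big)\le d\qquad\text{for every realizable sequence $z$.}
\end{equation}
Here $z_{-i}$ is $z$ without its $i$th entry. By exchangeability, $\B$ has risk at most $d/(n+1)$. The one-inclusion graph algorithm satisfies \eqref{eq:dim} for total and partial classes of VC dimension $d$ \cite{HLW,AHHM}.

Information-theoretic analyses explain small risk by arguing that $W$ retains little information about $S$. The mutual information $I(W;S)$ \cite{RZ,XR} is too large for this purpose already for thresholds \cite{LM}. Steinke and Zakynthinou \cite{SZ} therefore draw $n$ pairs $\hat Z_i=(\hat Z_{i,0},\hat Z_{i,1})$ of i.i.d.\ examples and independent fair bits $V_i$, and train on $S_i=\hat Z_{i,V_i}$. Their conditional mutual information (CMI) and its samplewise refinement \cite{RBTS,ZTL} are
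\[
\CMI(\A)=I(W;V\mid\hat Z),\qquad \sCMI(\A)=\sum_{i=1}^n I(W;V_i\mid\hat Z_i).
\]
Haghifam, Moran, Roy, and Dziugaite \cite{HMRD} instead draw $\tilde Z\sim\D^{n+1}$ and an independent uniform index $U\in[n+1]$, and train on $S=\tilde Z_{-U}$. We write
\[
\LOO(\A)=I(W;U\mid\tilde Z).
\]
If $L$ is the vector of losses of $W$ on $\tilde Z$, they prove for interpolating algorithms that
\begin{equation}\label{eq:source}
\Risk(\A)\le\frac{I(L;U\mid\tilde Z)}{\log(n+1)}\le\frac{\LOO(\A)}{\log(n+1)}
\end{equation}
\cite[Thm.~2.1 and Eq.~(1)]{HMRD}. They also show that the middle term is $O(d/n)$ for the one-inclusion graph algorithm.

The middle term is close to a restatement of the leave-one-out error. The last term says more, since it limits everything that the classifier reveals. As argued in \cite{HMRD}, a phenomenon is best explained by the loosest quantity that still accounts for it. This raises the question that we study: \emph{can every problem be learned at the optimal rate by an algorithm whose classifier reveals little about its training data?}

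\subsection{Our Results}
The answer is no. The obstruction is memorization, in the following sense.

\begin{definition}\label{def:mem}
A \emph{$\delta$-tracer} for $\D$ is a measurable map $\Tr$ from classifiers to subsets of $\mathcal Z$ such that $\D(\Tr(h))\le\delta$ for every $h$. The number of examples \emph{memorized} by $\A$ is
\[
\Mem(\A)=\sup_{\Tr}\ \EE\,\big|\{i\in[n]:S_i\in\Tr(W)\}\big|,
\]
where the supremum is over $\delta$-tracers for $\D$.
\end{definition}

A tracer is a membership test that knows the distribution, sees the classifier and one candidate example, and flags a fresh example with probability at most $\delta$. In Section~\ref{sec:chain}, we show that, for every algorithm,
\begin{equation}\label{eq:chain}
\tfrac25\big(\Mem(\A)-3n\delta\big)\le\sCMI(\A)\le\CMI(\A)\le2(n+1)\,\LOO(\A).
\end{equation}

In Section~\ref{sec:lower}, we prove our main result. Consider the problem whose inputs are finite sets, in which positive examples pairwise intersect and negative examples are pairwise disjoint. It has dimension one. Nevertheless, for every $\delta>0$ and all large $n$, an algorithm with worst-case risk at most $K/n$ memorizes at least
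\[
\tfrac1{32}\,n^{1/(50K)}
\]
examples under some realizable distribution (Corollary~\ref{cor:lower}). The algorithm may be randomized and improper, and need not interpolate.

In Section~\ref{sec:upper}, we give an algorithm that matches this bound, up to the constant in the exponent, on every problem of finite dimension. The lower bound concerns the smallest quantity in \eqref{eq:chain} and the upper bound concerns the largest.

In Section~\ref{sec:rates}, we combine the two. If any of the three information measures in \eqref{eq:chain} is limited to $b$, where $d\log^2(n/d)\lesssim b\le n$, then the best risk that can be guaranteed for problems of dimension $d$ is
\[
\Theta\Big(\frac dn\cdot\frac{\log(n/d)}{\log(b/d)}\Big)
\]
(Theorem~\ref{thm:tradeoff}). The best guarantee for the last term in \eqref{eq:source} is
\[
\Theta\Big(\frac dn\Big(1+\frac{\log(n/d)}{\log\log n}\Big)\Big)
\]
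(Theorem~\ref{thm:loo}). Thus the passage from classifiers to losses in \cite{HMRD} is necessary for a framework that is to give optimal rates on all problems. The lower bound also shows that compression schemes of size $n^{o(1)}$ have suboptimal risk, however they are analyzed (Corollary~\ref{cor:compression}).

Our lower bounds hold for partial binary classes and for total multiclass classes. They do not decide whether every \emph{total binary} class of VC dimension $d$ can be learned at the optimal rate with CMI $O(d)$; see Remark~\ref{rem:total}.

\subsection{Related Work}
Leave-one-out CMI was introduced in \cite{HMRD} and, concurrently, in \cite{Rammal}. The two information terms in \eqref{eq:source} are separated in \cite[Rem.~3.5]{HMRD} for one algorithm, which encodes its data on purpose. Our separation holds for all algorithms. Proper learners cannot always have CMI $O(d)$ \cite{HDMR}, which refutes a conjecture from \cite{SZopen}. Hanneke and Wang \cite{HW} recently obtained an $O(d)$ bound for the standard CMI of the losses, and left the CMI of the classifier open.

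The closest lower bounds for partial and multiclass classes concern sample compression. Boosting gives schemes that keep $O(d\log n)$ examples \cite{Freund,DMY}, and a logarithmic factor is necessary \cite{AHHM,Pab24,Pab26}. Those results measure the cost of fitting the sample. We show that the cost of attaining the optimal risk is exponentially larger.

Memorization is known to be necessary in long-tailed and high-dimensional mixture models \cite{Feldman,BBFST,FKL} and in stochastic convex optimization \cite{ADHLR}. Our setting is noiseless classification of dimension one, where a nearly optimal rate requires almost no memorization. Definition~\ref{def:mem} follows the tracing formulations in \cite{DSSUV,ADHLR}.

The proofs draw on several earlier ideas. Our problem is a learning version of the clique versus independent set problem \cite{Yann}, whose relevance to partial classes was found in \cite{AHHM}. The symmetric representation of a graph by sets comes from Herwig and Lascar \cite{HL}. Tracing by differentiating with respect to a bias is the fingerprinting method \cite{Tardos,BUV,DSSUV}. Here we vary the bias of the test point, and keep the training distribution fixed. Our algorithm is a form of boosting by filtering with capped weights \cite{Freund,DW}; see \cite{CLR} for a related view of boosting as randomized compression.

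\subsection{Notation}
Logarithms are natural, $[n]=\{1,\dots,n\}$, and asymptotic notation hides only universal constants. We write $\mathrm H$ for entropy and $\mathrm H_b$ for the binary entropy function. For distributions $P,Q$ with densities $p,q$, let $\Hel(P,Q)=\int(\sqrt p-\sqrt q)^2$. Its square root is a metric, and $\Hel(P,Q)\le\KL PQ$. If $U$ is uniform and $X$ has law $P_u$ given $U=u$, then
\begin{equation}\label{eq:radius}
I(X;U)\le\EE\,\KL{P_U}{Q}\qquad\text{for every $Q$},
\end{equation}
with equality when $Q$ is the law of $X$. We also use the Donsker--Varadhan inequality $\KL PQ\ge\EE_Pf-\log\EE_Qe^f$ for bounded $f$.

\section{A Connection with Memorization}\label{sec:chain}

We first place memorization and the three information measures in one chain.

\begin{theorem}\label{thm:chain}
The inequalities \eqref{eq:chain} hold for every algorithm $\A$, every distribution $\D$, and every $\delta>0$.
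\end{theorem}

\begin{remark}
Let $\gamma_i$ be the expected squared Hellinger distance between the output laws of $\A$ on $S$ and on $S$ with its $i$th example redrawn. The proof gives
\begin{equation}\label{eq:stability}
\CMI(\A)\le\frac12\sum_{i=1}^n\gamma_i\le2(n+1)\,\LOO(\A).
\end{equation}
So leave-one-out CMI controls a replace-one notion of stability. Such connections were asked for in \cite{HMRD}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Fix a $\delta$-tracer $\Tr$ and an index $i$. Let $X$ and $X'$ indicate that $\hat Z_{i,V_i}$ and $\hat Z_{i,1-V_i}$, respectively, lie in $\Tr(W)$. The second example is independent of $W$, so $\EE X'\le\delta$. Put $f=\log(1+(X-X')/2)$, a function of $(W,\hat Z_i,V_i)$. If its last argument is replaced by an independent fair bit, then $e^f$ has mean one. Checking the four values of $(X,X')$ gives $f\ge X\log\frac32-X'\log3$. By the Donsker--Varadhan inequality,
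\[
I(W;V_i\mid\hat Z_i)=I(W,\hat Z_i;V_i)\ge\EE f\ge\tfrac25(\EE X-3\delta).
\]
Summing over $i$ proves the first inequality.

The second inequality is standard. Since $V_i$ is independent of $(\hat Z,V_{<i})$, we have $I(W;V_i\mid\hat Z_i)\le I(W;V_i\mid\hat Z,V_{<i})$, and the latter terms sum to $\CMI(\A)$.

It remains to prove \eqref{eq:stability}. The logarithmic Sobolev inequality on the cube \cite[Thm.~5.1]{BLM} states that every $g:\{0,1\}^n\to[0,\infty)$ satisfies
\[
\EE\Big[g(V)\log\frac{g(V)}{\EE g(V)}\Big]\le\frac12\sum_{i=1}^n\EE\Big(\sqrt{g(V)}-\sqrt{g(V^{\oplus i})}\Big)^2,
\]
where $V^{\oplus i}$ is $V$ with bit $i$ flipped. Fix $\hat Z$, and let $p_v$ be the density of $W$ given $V=v$ with respect to the law of $W$ given $\hat Z$. Apply the inequality to $g(v)=p_v(w)$, integrate over $w$, and average over $\hat Z$. This gives the first half of \eqref{eq:stability}.

For the second half, let $P_u$ be the output law of $\A$ on $\tilde Z_{-u}$, and let $\bar P$ be the average of these $n+1$ laws. The sequences $\tilde Z_{-i}$ and $\tilde Z_{-(i+1)}$ agree outside position $i$, where they hold independent examples. Hence $\gamma_i=\EE\,\Hel(P_i,P_{i+1})$, and
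\[
\sum_{i=1}^n\gamma_i\le4\sum_{u=1}^{n+1}\EE\,\Hel(P_u,\bar P)\le4\sum_{u=1}^{n+1}\EE\,\KL{P_u}{\bar P}=4(n+1)\,\LOO(\A).\qedhere
\]
\end{proof}

\section{A Lower Bound for Every Learning Algorithm}\label{sec:lower}

The hard problem depends only on $d$. It consists of $d$ copies of the problem described in the introduction.

\begin{definition}
The inputs of $\Prob_d$ are pairs $(c,x)$, where $c\in[d]$ is called the \emph{block} and $x$ is a nonempty finite subset of $\mathbb N$. The labels are $1$ (positive) and $0$ (negative). A finite set of examples with distinct inputs belongs to $\Prob_d$ if, within each block, any two positive sets intersect and any two negative sets are disjoint.
\end{definition}

Two sets in one block either cannot both be positive or cannot both be negative. So the members of $\Prob_d$, viewed as partial concepts, form a class of VC dimension $d$. There is also a simple optimal rule.

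\begin{proposition}\label{prop:rule}
Some interpolating rule $\B_d$ satisfies \eqref{eq:dim} on $\Prob_d$.
\end{proposition}

\begin{proof}
We treat each block separately and show that it contributes at most one mistake. On a set $x$, apply the first of the following cases that fits.
\begin{enumerate}
\item If $x$ occurs in the training data, repeat its label.
\item If $x$ is disjoint from some positive training set, predict $0$.
\item If $x$ meets some negative training set, predict $1$.
\item Predict $1$ if some positive training set is disjoint from all negative training sets, and $0$ otherwise.
\end{enumerate}
On a realizable sequence, only the last case can cause a leave-one-out mistake. A misclassified positive set is the only positive set disjoint from all negative sets, so there is at most one. A misclassified negative set meets all positive sets, while some positive set is disjoint from all the other negative sets. So there is at most one of these as well. The two kinds of mistake cannot occur together, because the two sets would be both disjoint and intersecting.
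\end{proof}

Case (3) consults every negative training example. The next theorem shows that no optimal algorithm can avoid behavior of this kind.

\begin{theorem}\label{thm:lower}
Let $n>d\ge1$, $m\ge d$, and $\delta>0$. For every algorithm $\A$, there is a finitely supported distribution $\D$, realizable for $\Prob_d$, such that
\[
\Mem(\A)\ge m\qquad\text{or}\qquad\Risk(\A)\ge\frac{d}{48n}\cdot\frac{\log(n/d)}{\log(32m/d)}.
\]
\end{theorem}

\begin{remark}
Here is the idea for $d=1$. The training set contains about $k$ positives, and each positive meets each negative with probability $p$. A fresh positive meets all the training positives. So does a $p^k$ fraction of the negatives, and we choose $k$ so that these outweigh the positives. The only difference between the two is that the fresh positive also meets a $p$ fraction of the training negatives. To notice this, the classifier must remember about $1/p$ of those negatives.
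\end{remark}

\subsection{The Hard Distributions}
Set
\[
p=\frac d{32m},\qquad k=\frac{\log(n/d)}{16\log(1/p)},\qquad\pi=\frac{kd}n,
\]
and fix an integer $N\ge\max\{9n,n^2/\delta\}$. Since $\log(1/p)>1$ and $\log x\le\sqrt x$, we have $\pi\le\frac1{16}\sqrt{d/n}$. Also $p^{8k}=\sqrt{d/n}$. Therefore
\begin{equation}\label{eq:param}
(1-\pi)p^{8k}\ge\pi.
\end{equation}

We draw a random graph $\Gamma$. For each block $c$, it has a set $B_c^+$ of $N$ positive vertices and a set $B_c^-$ of $N$ negative vertices. Each $B_c^+$ is a clique. Each pair in $B_c^+\times B_c^-$ is an edge independently with probability $p$. There are no other edges.

Next we represent $\Gamma$ by subsets of $[M]$ of size $r$, where $r=2N$ and $M=(2dN+1)r$. Give each edge its own element, and give each vertex $v$ a further $r-\deg(v)\ge1$ \emph{private} elements. At least $r$ \emph{spare} elements remain. Let $X_v$ consist of the elements of the edges at $v$ and the private elements of $v$. These sets are distinct, and two of them intersect exactly when their vertices are adjacent.

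For every block $c$ and every $J\subseteq B_c^-$, we also fix a \emph{probe} $Y_{c,J}$. It contains one private element of each vertex in $B_c^+\cup J$, and enough spare elements to have size $r$. Probes are used only to query the classifier.

Let $\sigma$ be an independent uniform permutation of $[M]$. The example of a vertex $v$ in block $c$ has input $(c,\sigma X_v)$, and its label is $1$ if $v$ is positive and $0$ otherwise. The distribution $\D=\D_{\Gamma,\sigma}$ chooses a uniform block $c$, chooses $B_c^+$ with probability $\pi$ and $B_c^-$ otherwise, and returns the example of a uniform vertex of the chosen set. It is realizable. The training vertices $\vv=(v_1,\dots,v_n)$ are independent of $(\Gamma,\sigma)$. We write $\Gamma[\vv]$ for the graph that they induce.

The permutation hides everything about a test input except which training sets it meets.

\begin{lemma}\label{lem:symmetry}
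There is a function $q$ with the following property. Fix $\Gamma$, $\vv$, and $c$. Let $Y$ be a probe $Y_{c,J}$, or a set $X_u$ for a vertex $u$ of block $c$ that is not in $\vv$. Let $\tau$ be the set of training vertices $v$ with $X_v\cap Y\neq\emptyset$. Then, over $\sigma$ and the randomness of $\A$,
\[
\PP\big[W(c,\sigma Y)=1\big]=q(\vv,\Gamma[\vv],c,\tau).
\]
\end{lemma}

\begin{proof}
Consider $Y$ together with the sets $X_v$ of the distinct training vertices. Each has size $r$, no element lies in three of them, and any two share at most one element. So $\Gamma[\vv]$ and $\tau$ determine the size of every cell in their Venn diagram. Two tuples of subsets of $[M]$ with the same cell sizes differ by a permutation of $[M]$, and hence have the same law after $\sigma$ is applied. Thus $(\vv,\Gamma[\vv],c,\tau)$ determines the joint law of the training set and the input $(c,\sigma Y)$.
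\end{proof}

Let $C$ be an independent uniform block. Let $\tau^+$ be the set of training vertices in $B_C^+$, and let $\tau^-$ contain each training vertex in $B_C^-$ independently with probability $p$. Abbreviate $q(\vv,\Gamma[\vv],C,\tau)$ to $q(\tau)$, and define
\[
\alpha=1-\EE\,q(\tau^+\cup\tau^-),\qquad\beta=\EE\,q(\tau^+).
\]
If $\alpha+\beta$ is large, then so is the risk.

\begin{lemma}\label{lem:risk}
$\EE_{\Gamma,\sigma}\,\Risk(\A)\ge\frac89\,\pi\,(\alpha+\beta-\frac18)$.
\end{lemma}

\begin{proof}
Let $u$ be a test vertex, and take $C$ to be its block. Given $\vv$, $C$, and the label of $u$, the vertex $u$ lies outside $\vv$ with probability at least $1-n/N\ge8/9$. In that case, its edges are independent of $\Gamma[\vv]$. If $u$ is positive, its set of training neighbors is distributed as $\tau^+\cup\tau^-$. If $u$ is negative, this set equals $\tau^+$ with probability $p^{|\tau^+|}$. By Lemma~\ref{lem:symmetry},
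\[
\EE_{\Gamma,\sigma}\,\Risk(\A)\ge\tfrac89\Big(\pi\alpha+(1-\pi)\,\EE\big[p^{|\tau^+|}q(\tau^+)\big]\Big).
\]
We have $\EE|\tau^+|\le n\pi/d=k$, so $\PP[|\tau^+|>8k]\le1/8$. By \eqref{eq:param},
\[
(1-\pi)\,\EE\big[p^{|\tau^+|}q(\tau^+)\big]\ge\pi\,\EE\big[q(\tau^+)\one{|\tau^+|\le8k}\big]\ge\pi(\beta-\tfrac18).\qedhere
\]
\end{proof}

\subsection{The Tracer}
If $\alpha+\beta$ is small, the classifier responds to whether a probe meets negative sets. The tracer measures how much each negative set contributes to this response.

\begin{lemma}\label{lem:trace}
If $\alpha+\beta\le1/2$, then $\EE_{\Gamma,\sigma}\,\Mem(\A)\ge m$.
\end{lemma}

\begin{proof}
Fix $(\Gamma,\sigma)$ and a classifier $h$. For a block $c$ and $J\subseteq B_c^-$, put
\[
f_{h,c}(J)=\one{h(c,\sigma Y_{c,J})=1}.
\]
Let $\EE_\theta$ denote expectation over a set $J$ that contains each vertex of $B_c^-$ independently with probability $\theta$. For $v\in B_c^-$, define
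\[
\Delta_v(h,\theta)=\EE_\theta\big[f_{h,c}(J\cup\{v\})-f_{h,c}(J\setminus\{v\})\big],\qquad\psi_v(h)=\int_0^p\Delta_v(h,\theta)\,\mathrm d\theta.
\]
We establish two properties of the scores $\psi_v$.

\emph{The scores have small norm.} The functions $(\one{v\in J}-\theta)/\sqrt{\theta(1-\theta)}$ are centered and orthonormal under $\EE_\theta$. Their inner products with $f_{h,c}$ are $\sqrt{\theta(1-\theta)}\,\Delta_v(h,\theta)$. The variance of $f_{h,c}$ is at most $1/4$, so Bessel's inequality gives
\[
\sum_{v\in B_c^-}\Delta_v(h,\theta)^2\le\frac1{4\theta(1-\theta)}\le\frac1{2\theta}\qquad(0<\theta\le p).
\]
By the triangle inequality, the vector $(\psi_v(h))_{v\in B_c^-}$ has Euclidean norm at most $\int_0^p(2\theta)^{-1/2}\,\mathrm d\theta=\sqrt{2p}$. Writing $B^-=\bigcup_cB_c^-$, we obtain
\begin{equation}\label{eq:norm}
\sum_{v\in B^-}\psi_v(h)^2\le2pd\qquad\text{for every $h$}.
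\end{equation}

\emph{The training examples have large total score.} Differentiating the product measure gives $\frac{\mathrm d}{\mathrm d\theta}\EE_\theta f_{h,c}=\sum_{v\in B_c^-}\Delta_v(h,\theta)$. Therefore
\[
\sum_{v\in B_c^-}\psi_v(h)=\EE_pf_{h,c}-f_{h,c}(\emptyset).
\]
Now take $h=W$ and average over all the randomness, including $(\Gamma,\sigma)$. The probe $Y_{c,J}$ meets the sets of exactly those training vertices that lie in $B_c^+\cup J$. By Lemma~\ref{lem:symmetry}, the two terms on the right have means $1-\alpha$ and $\beta$ when $c$ is uniform. So the expected total score of $B^-$ is $d(1-\alpha-\beta)$.

If $v$ is not a training vertex, then $Y_{c,J\cup\{v\}}$ and $Y_{c,J\setminus\{v\}}$ meet the same training sets. Lemma~\ref{lem:symmetry} then gives $\EE[\psi_v(W)\mid\Gamma,\vv]=0$. Hence the whole expected score comes from the set $B^-\cap\vv$ of negative training vertices:
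\begin{equation}\label{eq:score}
\EE\sum_{v\in B^-\cap\vv}\psi_v(W)=d(1-\alpha-\beta)\ge\frac d2.
\end{equation}

Let $\Tr(h)$ consist of the examples of those $v\in B^-$ with $\psi_v(h)\ge1/(4n)$. By \eqref{eq:norm}, there are at most $32pdn^2\le dn^2$ of them. Each has probability at most $1/(dN)$, so $\D(\Tr(h))\le n^2/N\le\delta$. Thus, for every $(\Gamma,\sigma)$, the map $\Tr$ is a $\delta$-tracer for $\D_{\Gamma,\sigma}$.

Let $F$ be the number of distinct training examples in $\Tr(W)$. The vertices that are not flagged contribute at most $1/4$ to the sum in \eqref{eq:score}. By Cauchy--Schwarz and \eqref{eq:norm}, the flagged ones contribute at most $\sqrt{2pdF}$. By Jensen's inequality,
\[
\sqrt{2pd\,\EE F}\ge\frac d2-\frac14\ge\frac d4,
\]
and so $\EE F\ge d/(32p)=m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\alpha+\beta\le1/2$, then Lemma~\ref{lem:trace} gives a pair $(\Gamma,\sigma)$ with $\Mem(\A)\ge m$. Otherwise, Lemma~\ref{lem:risk} gives a pair with $\Risk(\A)\ge\frac89\cdot\frac38\,\pi=\pi/3$, which is the stated bound.
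\end{proof}

\begin{corollary}\label{cor:lower}
Let $n>d$, and let $\A$ be an algorithm for $\Prob_d$.
\begin{enumerate}
\item[(a)] Suppose that $\Risk(\A)\le Kd/n$ for every realizable $\D$, and that $n/d\ge32^{50K}$. Then, for every $\delta>0$, some realizable $\D$ has
\[
\Mem(\A)\ge\frac d{32}\Big(\frac nd\Big)^{1/(50K)}.
\]
\item[(b)] Suppose that $\sCMI(\A)\le b$ for every realizable $\D$. Then some realizable $\D$ has
\[
\Risk(\A)\ge\frac d{48n}\cdot\frac{\log(n/d)}{\log(32+96b/d)}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), let $m$ be the displayed value, which is at least $d$. The second alternative of Theorem~\ref{thm:lower} would give risk at least $\frac{50}{48}Kd/n$, so the first one holds. For (b), take $\delta=1/(6n)$ and $m=3b+d$. Theorem~\ref{thm:chain} gives $\Mem(\A)\le\frac52b+\frac12<m$, so the second alternative holds.
\end{proof}

\begin{remark}[Total multiclass classes]
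We use the usual conversion from partial classes, as in \cite{Pab24}. Extend each $P\in\Prob_d$ to a total classifier $h_P$ that gives all other inputs a new label reserved for $P$. The class $\{h_P\}$ has dimension at most $d$. Indeed, output $h_P$ if its reserved label occurs in the training set, and use $\B_d$ otherwise. On a realizable sequence that contains a reserved label, this rule makes at most one leave-one-out mistake. Every $\D_{\Gamma,\sigma}$ is realizable for this class, and the proofs above only ask whether a prediction equals $1$. So all our lower bounds hold for it as well.
\end{remark}

\section{A Matching Bound for Every Problem}\label{sec:upper}

Let $\Prob$ be any problem with a rule $\B$ that satisfies \eqref{eq:dim}, and let $n\ge d\ge1$. Fix $s=2^a$ for an integer $a\ge8$, and set
\begin{equation}\label{eq:rounds}
\lambda=\frac d{n+1},\qquad T=4\Big\lceil\frac{2\log(1/\lambda)}{\log s}\Big\rceil.
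\end{equation}

The algorithm $\A_s$ gives each training example $z_i$ two independent marks: a uniform round $t_i\in[T]$ and a uniform number $\xi_i\in[0,2]$. It then builds classifiers $h_1,\dots,h_T$. In round $t$, the weight of an arbitrary example $\zeta\in\mathcal Z$ is
\[
w_t(\zeta)=\min\{1,\nu_t(\zeta)\},\qquad\nu_t(\zeta)=\lambda\,2^{-(t-1)}\,s^{\sum_{j<t}\ell(h_j,\zeta)}.
\]
The algorithm selects
\[
K_t=\{i:t_i=t,\ \xi_i\le w_t(z_i)\}\qquad\text{and sets}\qquad h_t=\B\big((z_i)_{i\in K_t}\big).
\]
It outputs the plurality vote $h$ of $h_1,\dots,h_T$, with ties broken by a fixed rule. The interpolating algorithm $\A_s'$ computes $h$ and then corrects it on the training inputs.

\begin{theorem}\label{thm:upper}
For every realizable $\D$, both $\A_s$ and $\A'_s$ have risk at most $8dT/(n+1)$. Moreover,
\[
\LOO(\A_s)\le\frac{3sdT}{n+1},\qquad\LOO(\A'_s)\le\frac{dT}{n+1}\big(3s+16\log(n+1)\big).
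\]
\end{theorem}

Both the risk and the information are controlled by the weighted number of mistakes,
\[
G(\zeta)=\sum_{t=1}^Tw_t(\zeta)\,\ell(h_t,\zeta).
\]

\begin{lemma}\label{lem:weights}
In every run and for every example $\zeta$,
\[
\ell(h,\zeta)\le\frac4T\,G(\zeta)\qquad\text{and}\qquad\sum_{t=1}^Tw_t(\zeta)\le2\lambda+s\,G(\zeta).
\]
\end{lemma}

\begin{proof}
If $h$ errs on $\zeta$, then at least $T/2$ of the classifiers $h_t$ do. After the first $T/4$ of these mistakes,
\[
\nu_t(\zeta)\ge\big(\lambda s^{T/8}\big)\big(2^{-T}s^{T/8}\big)\ge1,
\]
by \eqref{eq:rounds} and $s\ge2^8$. So at least $T/4$ mistakes have weight one, which proves the first claim.

For the second, let $\Phi(x)=\sum_{j\ge0}\min\{1,2^{-j}x\}$. Then $\Phi(\lambda)=2\lambda$ and $\Phi(x/2)=\Phi(x)-\min\{1,x\}$. Also,
\[
\Phi(sx/2)-\Phi(x/2)=\sum_{j=0}^{a-1}\min\{1,2^jx\}\le s\min\{1,x\}.
\]
A round multiplies $\nu_t(\zeta)$ by $s/2$ if $h_t$ errs on $\zeta$, and by $1/2$ otherwise. Hence
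\[
\Phi(\nu_{t+1}(\zeta))\le\Phi(\nu_t(\zeta))-w_t(\zeta)+s\,w_t(\zeta)\,\ell(h_t,\zeta).
\]
Sum over $t$ and use $\Phi\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We prove the bounds conditionally on $\tilde Z=z$, for any realizable $z\in\mathcal Z^{n+1}$. Draw marks for all $n+1$ indices. The \emph{full run} uses all the examples, with the same $\lambda$ and $T$. \emph{Run $u$} omits $z_u$, and we mark its quantities with a superscript $(u)$.

\emph{Risk.} When $t_u=t$, the two runs agree before round $t$. So, in the full run, $u\in K_t$ exactly when $t_u=t$ and $\xi_u\le w_t^{(u)}(z_u)$. In that case, $h_t^{(u)}$ is the output of $\B$ on the examples indexed by $K_t\setminus\{u\}$. Applying \eqref{eq:dim} to the examples indexed by $K_t$ gives
\[
\sum_u\one{u\in K_t}\,\ell\big(h_t^{(u)},z_u\big)\le d.
\]
Run $u$ is independent of $(t_u,\xi_u)$. So the $u$th term has mean $\frac1{2T}\EE[w_t^{(u)}(z_u)\,\ell(h_t^{(u)},z_u)]$. Summing over $t$, we get
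\begin{equation}\label{eq:mistakes}
\frac1{n+1}\sum_u\EE\,G^{(u)}(z_u)\le\frac{2dT^2}{n+1}.
\end{equation}
By Lemma~\ref{lem:weights}, the probability $\varepsilon$ that $h^{(U)}$ errs on $z_U$ is at most $\bar\varepsilon=8dT/(n+1)$. Since $z$ is realizable, correcting $h^{(U)}$ on the training inputs cannot create a mistake on $z_U$. This proves both risk bounds.

\emph{Information of $\A_s$.} The \emph{transcript} of a run is the tuple $(K_1,\dots,K_T)$ of subsets of $[n+1]$. Given $z$, it determines all the classifiers and weights of the run. Let $P_u$ and $Q$ be its laws in run $u$ and in the full run, and let $\kappa$ denote a possible value.

By induction on the rounds, a run produces $\kappa$ if and only if the marks of each participating index agree with $\kappa$ under the weights determined by $\kappa$. These conditions are independent across indices. For an index $u$ that does not occur in $\kappa$, the condition is $\xi_u>w_{t_u}(z_u)$. Hence, for such $\kappa$,
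\[
Q(\kappa)=P_u(\kappa)\big(1-\rho_u(\kappa)\big),\qquad\rho_u(\kappa)=\frac1{2T}\sum_{t=1}^Tw_t(z_u)\le\frac12.
\]
Since $-\log(1-\rho)\le2\rho$ on $[0,1/2]$, Lemma~\ref{lem:weights} gives
\[
\KL{P_u}Q\le\frac1T\,\EE\sum_{t=1}^Tw^{(u)}_t(z_u)\le\frac{2\lambda+s\,\EE\,G^{(u)}(z_u)}T.
\]
Let $\mathbf K$ be the transcript of run $U$. By \eqref{eq:radius} and \eqref{eq:mistakes},
\[
I(\mathbf K;U)\le\frac{2d/T+2sdT}{n+1}\le\frac{3sdT}{n+1}.
\]
The output of $\A_s$ is a function of $\mathbf K$, which proves its bound.

\emph{Information of $\A'_s$.} Let $E=U$ if $h^{(U)}$ errs on $z_U$, and $E=0$ otherwise. The algorithm corrects all the mistakes of $h^{(U)}$ on $z$ whose index differs from $E$. Its output is therefore a function of $(\mathbf K,E)$, and has mutual information at most $I(\mathbf K;U)+\mathrm H(E)$ with $U$. If $\bar\varepsilon\le1$, then
\[
\mathrm H(E)\le\mathrm H_b(\varepsilon)+\varepsilon\log(n+1)\le\varepsilon\log\frac{e(n+1)}\varepsilon\le\bar\varepsilon\log\frac{e(n+1)}{\bar\varepsilon}\le2\bar\varepsilon\log(n+1).
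\]
Here we used that $x\log(e(n+1)/x)$ increases on $(0,1]$ and that $8dT\ge e$. If $\bar\varepsilon>1$, the claimed bound exceeds $\mathrm H(U)=\log(n+1)$ and holds trivially.
\end{proof}

\section{A Hierarchy of Minimax Rates}\label{sec:rates}

We now determine what each measure of information can achieve. We begin with the tradeoff between information and risk. By \eqref{eq:chain}, the next theorem settles it for all three measures at once.

\begin{theorem}\label{thm:tradeoff}
Let $n\ge3d$ and $2^{16}d\log^2(n/d)\le b\le n$. Put
\[
R^\star=\frac dn\cdot\frac{\log(n/d)}{\log(b/d)}.
\]
\begin{enumerate}
\item[(a)] Every problem of dimension at most $d$ has an algorithm such that, for all realizable $\D$, we have $2(n+1)\LOO(\A)\le b$ and $\Risk(\A)=O(R^\star)$.
\item[(b)] On $\Prob_d$, every algorithm with $\sCMI(\A)\le b$ for all realizable $\D$ has $\Risk(\A)=\Omega(R^\star)$ for some realizable $\D$.
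\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) follows from Corollary~\ref{cor:lower}(b). For (a), let $s$ be the largest power of two not exceeding $\sqrt{b/d}$. Since $\log(n/d)\ge1$, we have $s\ge256$. By \eqref{eq:rounds},
\begin{equation}\label{eq:Tbound}
T\le4+\frac{16\log(n/d)}{\log s}\le7\log(n/d).
\end{equation}
Theorem~\ref{thm:upper} gives
\[
2(n+1)\LOO(\A_s)\le6sdT\le42\,d\sqrt{b/d}\,\log(n/d)\le b.
\]
Finally, $\log s=\Theta(\log(b/d))$ and $b\le n$. So the first inequality in \eqref{eq:Tbound} gives $T=O(\log(n/d)/\log(b/d))$, and the risk is $O(R^\star)$.
\end{proof}

Next we return to the chain \eqref{eq:source}, and optimize its last term over all algorithms.

\begin{theorem}\label{thm:loo}
Let $n\ge\max\{3d,16\}$. On $\Prob_d$,
\[
\inf_{\A}\,\sup_{\D}\,\frac{\LOO(\A)}{\log(n+1)}=\Theta\Big(\frac dn\Big(1+\frac{\log(n/d)}{\log\log n}\Big)\Big),
\]
where $\A$ ranges over interpolating algorithms and $\D$ over realizable distributions. The upper bound holds for every problem of dimension at most $d$.
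\end{theorem}

\begin{proof}
For the upper bound, use $\A'_s$, where $s$ is the least power of two that is at least $\max\{256,\log n\}$. Then $s=O(\log n)$, and \eqref{eq:Tbound} gives $T=O(1+\log(n/d)/\log\log n)$. Now apply Theorem~\ref{thm:upper}.

For the lower bound, fix an interpolating $\A$ and let $\Lambda=\sup_\D\LOO(\A)$. By \eqref{eq:source}, every lower bound on the worst-case risk is a lower bound on $\Lambda/\log(n+1)$. We always have $\sCMI(\A)\le n$, so Corollary~\ref{cor:lower}(b) with $b=n$ gives $\Lambda/\log(n+1)=\Omega(d/n)$.

It remains to obtain the second term. If $2(n+1)\Lambda\le d\log^2n$, then Theorem~\ref{thm:chain} lets us apply the same corollary with $b=d\log^2n$. This gives
\[
\frac{\Lambda}{\log(n+1)}=\Omega\Big(\frac dn\cdot\frac{\log(n/d)}{\log\log n}\Big).
\]
Otherwise, $\Lambda/\log(n+1)=\Omega(d\log n/n)$, which implies the same estimate.
\end{proof}

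\begin{remark}[Losses versus classifiers]
An interpolating algorithm with risk $R$ satisfies $I(L;U\mid\tilde Z)\le\mathrm H_b(R)+R\log(n+1)$ \cite[Thm.~3.3]{HMRD}. So, on $\Prob_1$, the rule $\B_1$ makes the middle term of \eqref{eq:source} equal to $O(1/n)$. The last term is $\Omega(\log n/(n\log\log n))$ in the worst case for every interpolating algorithm.

A sharper generalization inequality cannot close this gap. Consider any valid risk bound that is at least $\sCMI(\A)/n^{1+o(1)}$. If it were $O(1/n)$ on all of $\Prob_1$, then $\A$ would have risk $O(1/n)$ and samplewise CMI $n^{o(1)}$. Corollary~\ref{cor:lower}(b) rules this out.
\end{remark}

The lower bound also restricts the design of algorithms. Say that $\A$ \emph{compresses to size $\kappa$} if its output is a fixed function of a list of at most $\kappa$ training examples and a string of $\kappa$ bits. The list and the string may depend on the sample in any way.

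\begin{corollary}\label{cor:compression}
Let $n\ge3$ and $\kappa\ge1$. On $\Prob_1$, every algorithm that compresses to size $\kappa$ has worst-case risk
\[
\Omega\Big(\frac{\log n}{n\,(1+\log\kappa+\log\log n)}\Big).
\]
In particular, risk $O(1/n)$ requires $\kappa\ge n^{c}$ for some $c>0$ and all large $n$.
\end{corollary}

\begin{proof}
Given $\hat Z$, the output takes at most $(2n+1)^\kappa2^\kappa$ values. Hence $\CMI(\A)\le\kappa\log(4n+2)$. Apply Theorem~\ref{thm:chain} and Corollary~\ref{cor:lower}(b).
\end{proof}

For example, $\B_1$ is a weak learner from a constant number of examples. A majority vote of such weak classifiers needs polynomially many voters to attain the optimal rate, although logarithmically many suffice to fit the sample.

\begin{remark}[Total binary classes]\label{rem:total}
Polynomial memorization is not needed for a total binary class of VC dimension $d$. A majority of three empirical risk minimizers, trained on disjoint parts of the sample, has risk $O(d/n)$ \cite{AHLZ}. If ties are broken by a fixed well-ordering of the class, the counting argument of \cite{SZ} bounds its CMI by $O(d\log n)$. Total and partial classes thus have the same worst-case optimal rate, but can need very different amounts of information to attain it.
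\end{remark}

\section{Conclusion}

Optimal generalization cannot always be explained by the classifier retaining little information about its data. On a problem of dimension one, improving the risk from $O(\log n/n)$ to $O(1/n)$ raises the number of memorized examples from logarithmic to polynomial. We determined the tradeoff for budgets above $d\log^2(n/d)$, and with it the worst-case value of the leave-one-out CMI of the classifier.

\textbf{Open problems.}
\begin{enumerate}
\item Can every total binary class of VC dimension $d$ be learned with risk $O(d/n)$ and CMI $O(d)$? This question from \cite{HMRD,HW} is not settled here.
\item What is the best exponent in Corollary~\ref{cor:lower}(a) as a function of $K$? Does attaining the optimal leading constant in the risk require memorizing $n^{1-o(1)}$ examples?
\item Does Theorem~\ref{thm:tradeoff}(a) remain true for budgets of order $d\log(n/d)$?
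\end{enumerate}

\end{document}
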